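\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Avg}{\mathrm{AvgSize}}
\newcommand{\kreg}{k_{\mathrm{reg}}}

\title{On the Optimal Margin Bound and the Critical Temperature\\ of Adaptive Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the softmax temperature $T$ of a deep classifier is raised, the prediction sets of adaptive Conformal Prediction (CP) methods first grow and then shrink. The existing explanation, due to Dabah and Tirer, rests on a theorem that determines the sign of a certain derivative once the logit margin exceeds a bound $b(T)$. We start by replacing $b(T)$ with the optimal bound, for every temperature and every number of classes $C$. It is strictly smaller than $b(T)$ and stays finite at $T=1$, where $b(T)$ diverges. It is also strictly increasing in $T$, so the minimum of $b(T)$, which was used to account for the peak in set size, comes from slack in the estimate. We then prove the non-monotonic trend directly. For logits with one dominant entry and a flat tail, under a shape condition on the margin distribution, we show that the mean size of randomized Adaptive Prediction Sets has exactly one peak, for every $C\ge2$, and we find its location and height as $C\to\infty$. Finally, for logits with several competing entries and a non-flat tail, we derive the limiting size curve, which again rises and falls.
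\end{abstract}

\section{Introduction}

Two post-processing tools are commonly used to report the uncertainty of a classifier. Temperature Scaling (TS) divides the logits by a scalar so that the softmax values become better calibrated \citep{guo}. Conformal Prediction (CP) outputs a set of labels that contains the true one with a prescribed probability \citep{vovk}. Adaptive CP methods, namely Adaptive Prediction Sets (APS) \citep{romano} and their regularized version (RAPS) \citep{angelopoulos}, are computed from the softmax values, and so they depend on the temperature.

\citet{dabah} found that this dependence has the same shape in all their experiments: the mean set size increases up to a critical temperature $T_c$ and decreases afterwards. Their main result, Theorem 4.4, shows that a ``gap function'' is monotone in the top logit when the margin between the two largest logits exceeds an explicit bound $b(T)$. They connect this to set sizes through approximations, and associate $T_c$ with the minimizer of $b(T)$ over $T>1$. Two questions remain. What is the best possible bound? And can the trend be proved for the mean set size itself?

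In this work, we settle the first question in full and answer the second in two models of the logits. Our contributions are the following.
\begin{itemize}
\item We find the optimal margin bound (Theorem~\ref{thm:bound}). For a given sample, the number of classes in it can be replaced by a smaller effective number of competitors.
\item We show that the optimal bound is strictly increasing in $T$ (Proposition~\ref{prop:b}). Hence it has no turning point that could explain $T_c$.
\item For flat-tailed logits, we prove that the mean size of randomized APS is unimodal in $T$ (Theorem~\ref{thm:peak}). As $C\to\infty$, we show that $T_c\ln C$ converges to an explicit quantile of the margin.
\item For a much broader family of logits, we compute the many-class limit of the size curve of APS, and that of RAPS up to an additive constant (Theorem~\ref{thm:limit}).
\end{itemize}

\section{Background and Related Work}

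There are $C\ge2$ classes. For a sample $\x$, we write $\z=(z_1,\dots,z_C)$ for its logits sorted in descending order, and $\Delta z=z_1-z_2$ for its margin. The softmax is $\sigma_i(\z)=e^{z_i}/\sum_je^{z_j}$, and $\rho(y)=1/(1+e^{-y})$ is the logistic function.

\subsection{Temperature Scaling}

TS with temperature $T>0$ produces the probabilities $\pi_{T,i}=\sigma_i(\z/T)$. The ranking of the labels does not depend on $T$. The mass that TS removes from the top $M$ labels is the \emph{gap function} of \citet{dabah},
\[
g(\z;T,M)=\sum_{i=1}^M\sigma_i(\z)-\sum_{i=1}^M\sigma_i(\z/T).
\]
It vanishes identically if $T=1$ or $M=C$, so these cases are excluded when we discuss its derivative.

\subsection{Conformal Prediction}

Fix a miscoverage level $\alpha\in(0,1)$. Given a score for each label and a \emph{CP set} of $n$ i.i.d.\ labeled samples, let $\hat q_T$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest score of their true labels. The prediction set $\mathcal C_T(\x)$ consists of the labels whose score is at most $\hat q_T$.

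\textbf{APS.} The label of rank $j$ has score $\sum_{i<j}\pi_{T,i}+U\pi_{T,j}$, where $U$ is uniform on $[0,1]$ and drawn independently for each sample. This randomized version is the one used in the experiments of \citet{dabah}, and it is the one we analyze. Their theory concerns the version with $U=1$.

\textbf{RAPS.} The penalty $\lambda(j-\kreg)_+$ is added to the APS score, with $\lambda>0$ and an integer $\kreg$.

The mean set size over an independent test sample is
\[
\Avg(T)=\E\big[\,|\mathcal C_T(X)|\ \big|\ \text{CP set}\,\big].
\]

The closest work to ours is \citet{dabah}, whose theorem is recalled in the next section. Under regularity assumptions, \citet{xi} bound the expected size of non-randomized APS from above by a quantity that decreases as the temperature is lowered. Their bound does not address the decline at high temperatures, which was observed again by \citet{boman}. \citet{mattei} study general properties of TS, and point out that the monotonicity of cumulative softmax sums in $T$ is a classical majorization result. \citet{dhillon} study the expected size of split CP sets for general scores. It is known that a softmax with $C$ comparable competitors concentrates once the scaled margin passes $\ln C$; see \citet{hayase} and the references there. We use this mechanism, and our task is to follow the conformal threshold through the transition. We know of no earlier optimal form of the margin bound, and no earlier proof that the mean set size is unimodal.

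\section{The Effect of TS on the Gap Function and on Set Sizes}
\label{sec:known}

For $T>1$, let
\[
b(T)=\max\left\{\frac{T}{T-1}\ln(4T),\ \frac{T}{T+1}\ln\big(4T(C-1)^2\big)\right\},
\]
and for $T<1$, let $b(T)=T\,b(1/T)$. In this notation, Theorem 4.4 of \citet{dabah} reads
\begin{equation}\label{eq:old}
\Delta z>b(T)\quad\Longrightarrow\quad (T-1)\,\nabla_{z_1}g(\z;T,M)<0 .
\end{equation}
The bound diverges as $T\to1$, which is the region of the calibration temperatures of well-calibrated networks.

The passage from \eqref{eq:old} to set sizes uses the \emph{quantile sample}, whose score equals the threshold. It is argued that TS with $T>1$ enlarges the set of a test sample whose margin lies between $b(T)$ and the margin of the quantile sample. The argument approximates the gap of the quantile sample at the rank of its true label by its gap at another rank. The following example shows that the error in this step can reverse the conclusion.

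\begin{example}\label{ex:reverse}
Let $C=100$ and $U=1$. Suppose that every sample has $z_2=\dots=z_C$ and is classified correctly. The quantile sample is then the same at all temperatures. Let its margin be $10$, and let the test margin be $8$, which exceeds $b(2)\approx7.51$. The set size analyzed by \citet{dabah} is
\[
L_T=\min\Big\{m:\sum_{i\le m}\pi_{T,i}\ge\hat q_T\Big\}
=\left\lceil100-99\,\frac{e^{8/T}+99}{e^{10/T}+99}\right\rceil .
\]
This gives $L_1=87$ and $L_2=39$, so the set shrinks.
\end{example}

The example does not contradict \eqref{eq:old}. It shows that a proof of the trend needs more than a better margin bound.

\section{Theoretical Analysis}

We first make \eqref{eq:old} optimal, and then analyze the mean set size without approximations. \emph{Proofs are deferred to Appendix~\ref{app:proofs}.}

\subsection{The optimal margin bound increases with $T$}

For real $K\ge1$, define
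\[
h_K(x)=\frac{x\,e^x}{(e^x+K)^2},\qquad x>0 .
\]

\begin{proposition}\label{prop:b}
The function $h_K$ has a unique maximizer $x_K$, and $\ln K<x_K<\ln K+2$. For $T\neq1$, the equation
\[
h_K(x)=h_K(x/T)
\]
has a unique positive root $b_K(T)$. Moreover:
\begin{enumerate}
\item[(a)] $(T-1)\big(h_K(x)-h_K(x/T)\big)$ has the same sign as $b_K(T)-x$.
\item[(b)] $b_K(T)=T\,b_K(1/T)$, and $b_K(T)$ lies strictly between $x_K$ and $Tx_K$.
\item[(c)] $b_K(T)$ is strictly increasing in $K$, and strictly increasing in $T$ on $(0,\infty)\setminus\{1\}$.
\item[(d)] $b_{C-1}(T)<b(T)$.
\end{enumerate}
\end{proposition}

Define the \emph{effective number of competitors} of a sample by
\[
K(\z,T)=\sum_{j=2}^C\exp\left(\frac{z_j-z_2}{\max\{1,T\}}\right)\in[1,C-1].
\]

\begin{theorem}\label{thm:bound}
Let $\z\in\mathbb R^C$ be sorted, $1\le M\le C-1$ and $T\ne1$. Then
\[
\Delta z>b_{K(\z,T)}(T)\quad\Longrightarrow\quad(T-1)\,\nabla_{z_1}g(\z;T,M)<0 .
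\]
In particular, the conclusion holds whenever $\Delta z>b_{C-1}(T)$. Conversely, if $z_2=\dots=z_C$ and $0<\Delta z\le b_{C-1}(T)$, then the conclusion fails for every $M$.
\end{theorem}

Thus a positive margin guarantees the sign of the derivative for all logits vectors with that margin if and only if it exceeds $b_{C-1}(T)$. The bound cannot be lowered for any triple $(T,C,M)$.

\textbf{Implications of the bound.} Table~\ref{tab:b} compares the two bounds at calibration temperatures reported by \citet{dabah}. Their typical CIFAR-100 sample has $\Delta z=8$, and \eqref{eq:old} covers it for $T\in(0,0.83)\cup(1.25,2.33)$. Theorem~\ref{thm:bound} covers it for all $T\in(0,3.17]\setminus\{1\}$.

The shape of the bound changes as well. On $T>1$, the function $b(T)$ decreases and then increases, and this was matched with the rise and fall of the set size. By Proposition~\ref{prop:b}(c), the optimal bound only increases. The decreasing branch of $b(T)$ is therefore due to the estimate, and the peak needs another explanation.

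\begin{table}[ht]
\centering
\caption{The earlier bound and the optimal bound, evaluated from their definitions.}
\label{tab:b}
\begin{tabular}{lcccc}
\toprule
Dataset, model & $C$ & $T$ & $b(T)$ & $b_{C-1}(T)$\\
\midrule
ImageNet, DenseNet121 & 1000 & 1.024 & 60.16 & 7.27\\
ImageNet, ViT-B/16 & 1000 & 1.180 & 10.17 & 7.79\\
CIFAR-100, ResNet50 & 100 & 1.524 & 6.64 & 6.09\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The mean set size of APS has a single peak}
\label{sec:peak}

We now consider the logits that are extremal in Theorem~\ref{thm:bound}. They also describe a classifier under neural collapse \citep{papyan}, if the features point along the class means and have varying norms.

\textbf{Flat-tail model.} The sorted logits are $(\Delta,0,\dots,0)$, where $\Delta>0$ is random with distribution function $F$. Ties are broken uniformly at random. The top label is wrong with probability $\varepsilon$, independently of $\Delta$. We assume that $0<F<1$ on $(0,\infty)$ and that
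\begin{equation}\label{eq:blc}
s\mapsto\ln F(e^s)\quad\text{and}\quad s\mapsto\ln\big(1-F(e^s)\big)\quad\text{are concave.}
\end{equation}
In the terminology of \citet{dumbgen}, $\ln\Delta$ is bi-log-concave. This holds whenever $\ln\Delta$ has a log-concave density, and hence for all gamma, Weibull and log-normal margins. It also allows some multimodal densities.

Let $r\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:r}
(1-\varepsilon)(1-r)^2+\varepsilon(1-r^2)=\alpha .
\end{equation}
For $\varepsilon=0$, it is $r=1-\sqrt\alpha$. Let $S_0=(1-\alpha)/(1-\varepsilon)$ if $\varepsilon\le\alpha$, and $S_0=1+(C-1)(1-\alpha/\varepsilon)$ otherwise.

\begin{theorem}\label{thm:peak}
Consider APS in the flat-tail model, with $C\ge2$, $0<\alpha<1/2$ and $0\le\varepsilon<1/2$. As $n\to\infty$, $\Avg(T)$ converges in probability, for each $T$, to a continuous function $S(T)\ge S_0$ with the following properties.
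\begin{enumerate}
\item[(a)] $S(T)\to S_0$ both as $T\to0$ and as $T\to\infty$.
\item[(b)] There is $T_c\in(0,\infty)$ such that $S$ is strictly increasing on $(0,T_c]$ and nonincreasing on $[T_c,\infty)$. The decrease is strict as long as $S>S_0$.
\item[(c)] $S(T_c)\le1-(1-r)^2+(C-1)r^2$.
\item[(d)] If $F,\alpha,\varepsilon$ are fixed and $C\to\infty$, then
\[
T_c\ln C\to F^{-1}(r),\qquad S(T_c)/C\to r^2 .
\]
\end{enumerate}
\end{theorem}

The quantile sample is free to change with $T$ here, and part (b) holds for each finite $C$. The key to the proof is a change of variables from the temperature and the threshold to the log-odds of the threshold and the logarithm of the margin at which the top probability equals it. In these variables, the probability of dropping the top label and the probability of including another label are both log-concave.

Part (d) gives a precise form to the observation of \citet{dabah} that $T_c$ is lower when there are more classes. It also shows that the limiting height of the peak does not depend on $F$. For example, with $\alpha=0.1$, a classifier that never errs has sets that contain, on average, about $47\%$ of all labels at $T_c$. Some condition such as \eqref{eq:blc} is needed in part (b), as Appendix~\ref{app:shape} shows.

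\subsection{The effect of TS on APS and RAPS for general logits}

The logits of a trained network have several competing entries and a non-flat tail, and its errors depend on the logits. We allow all three in the limit of many classes.

For each $C$, let $\z$ be the random sorted logits, with any choice of additive constant, and let $R$ be the rank of the true label. Fix $k\ge1$ and assume the following as $C\to\infty$.
\begin{enumerate}
\item[(A1)] The vector $(z_1/\ln C,\ e^{z_2-z_1},\dots,e^{z_k-z_1},\ R)$ converges in distribution to $(A,V_2,\dots,V_k,R_\infty)$. Here $A>0$ has a continuous distribution function $p$, and $R_\infty\le k$. With $V_1=1$, almost surely $\Prob(R_\infty=j\mid A,V)>0$ if and only if $V_j>0$.
\item[(A2)] For each $T>0$ and $f\in(0,1]$, the sum $C^{-1}\sum_{k<j\le fC}e^{z_j/T}$ converges in probability to $W_T(f)$. The deterministic function $W_T$ is continuous and strictly increasing on $[0,1]$, and $W_T(0)=0$.
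\end{enumerate}
No independence is assumed between the leading logits, the tail and the label. Let $\Lambda_T:[0,1]\to[0,1]$ be the inverse of $W_T/W_T(1)$. A flat tail gives $\Lambda_T(q)=q$. A tail of i.i.d.\ $\mathcal N(0,\nu^2)$ entries gives $\Lambda_T(q)=\Phi(\Phi^{-1}(q)-\nu/T)$, with $\Phi$ the standard normal distribution function.

The APS score of the true label among the $k$ leading labels is
\[
\Sigma_T=\frac{\sum_{j<R_\infty}V_j^{1/T}+U\,V_{R_\infty}^{1/T}}{\sum_{j\le k}V_j^{1/T}} .
\]
If $p(T)<1-\alpha$, let $\bar q_T\in(0,1)$ be the unique solution of $\Prob(A>T,\ \Sigma_T>q)=\alpha$. Otherwise, let $\bar q_T=0$.

\begin{theorem}\label{thm:limit}
Assume (A1) and (A2), and let $n\to\infty$ as $C\to\infty$, at any rate. For every $T>0$, APS satisfies
\[
\Avg(T)/C\ \to\ p(T)\,\Lambda_T(\bar q_T)\qquad\text{in probability.}
\]
For RAPS with fixed $\lambda>0$ and $\kreg\ge k$,
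\[
\frac{p(T)\,\bar q_T}{\lambda}-o_P(1)\ \le\ \Avg(T)\ \le\ \frac{p(T)\,\bar q_T}{\lambda}+\kreg+o_P(1).
\]
\end{theorem}

\textbf{Implications of the limit.} The factor $p(T)$ is the fraction of samples whose softmax mass has moved from the leading labels to the tail. Only these samples get large sets, and the threshold $\bar q_T$ determines how large.
\begin{itemize}
\item As $T\to0$, we have $p(T)\to0$, so the APS limit tends to zero.
\item While $0<p(T)<1-\alpha$, the APS limit is positive, so the mean set size is linear in $C$.
\item Once $p(T)\ge1-\alpha$, the limit is zero again. The true labels of the flattened samples have scores near zero, and there are now enough of them to provide the required coverage.
\end{itemize}
The curve therefore rises and falls, whatever the top-1 accuracy is. If $k=1$, then $\bar q_T=1-\alpha/(1-p(T))$ in the middle regime. The product $p(T)\bar q_T$ is then unimodal for every continuous $p$, with its peak at $p(T)=1-\sqrt\alpha$, in agreement with Theorem~\ref{thm:peak}. We do not claim that the limit has a single peak under (A1) and (A2) alone.

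\section{Guidelines for Practitioners}

\citet{dabah} recommend using one temperature for calibration and another for CP, and scanning the second up to $T_c$. Our results suggest that the minimizer of $b(T)$ should not be used to guess $T_c$. Theorem~\ref{thm:peak} offers a different first guess: the $r$-quantile of the margins divided by $\ln C$. This guess is justified only for flat tails and large $C$, and we have not tested it on trained networks. Theorem~\ref{thm:limit} indicates that, for other logits, the relevant margin is the distance from the top logit to the bulk of the tail. As in their procedure, the temperature should be chosen on data disjoint from the CP set, so that coverage is preserved.

\section{Conclusion}

We determined the optimal margin bound in the main theorem of \citet{dabah} and showed that it is monotone in the temperature. We then traced the non-monotonic set size to two opposing effects: a higher temperature flattens more samples, and it also lowers the conformal threshold. This yields a single peak in the flat-tail model, and an explicit limiting curve for more general logits. Unimodality for a fixed finite CP set, and the effect of TS on class-conditional coverage, remain open.

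\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:b}}

We have
\[
(\ln h_K)'(x)=\frac1x-\tanh\frac{x-\ln K}{2}.
\]
This is strictly decreasing, tends to $+\infty$ as $x\to0$, and is positive on $(0,\ln K]$. At $x=\ln K+2$ it is at most $1/2-\tanh1<0$. So it has a unique zero $x_K\in(\ln K,\ln K+2)$, and $h_K$ strictly increases before $x_K$ and strictly decreases after it.

\textbf{Parts (a) and (b).} Let $T>1$. The difference $h_K(x)-h_K(x/T)$ is positive for $x\le x_K$, negative for $x\ge Tx_K$, and strictly decreasing in between. This gives a unique root in $(x_K,Tx_K)$, with the signs stated in (a). For $T<1$, substitute $x=Ty$. The difference becomes $-\big(h_K(y)-h_K(y/T')\big)$ with $T'=1/T>1$. Hence $b_K(T)=Tb_K(1/T)\in(Tx_K,x_K)$, and (a) holds again.

\textbf{Part (c).} If $T<1<T'$, then $b_K(T)<x_K<b_K(T')$ by (b).

If $1<T<T'$, put $x=b_K(T)$. Then $x/T'<x/T<x_K$, so $h_K(x/T')<h_K(x/T)=h_K(x)$. By (a), $x<b_K(T')$.

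If $T<T'<1$, put $x=b_K(T')$. Then $x/T>x/T'>x_K$, so $h_K(x/T)<h_K(x/T')=h_K(x)$. By (a), $b_K(T)<x$.

For the dependence on $K$, it suffices by (b) to take $T>1$. Then
\begin{equation}\label{eq:ratio}
\frac{h_K(x)}{h_K(x/T)}=T\,e^{x-x/T}\left(\frac{e^{x/T}+K}{e^x+K}\right)^2
\end{equation}
is strictly increasing in $K$, and the claim follows from (a).

\textbf{Part (d).} Both bounds satisfy the symmetry in (b), so let $T>1$. Put $K=C-1$ and $x=b(T)$. The two terms in the definition of $b(T)$ give, respectively,
\[
\sqrt T\,e^{x/(2T)}\le\tfrac12e^{x/2},\qquad \sqrt T\,Ke^{-x/(2T)}\le\tfrac12e^{x/2}.
\]
Adding them yields $\sqrt T\,e^{-x/(2T)}(e^{x/T}+K)\le e^{x/2}<e^{-x/2}(e^x+K)$. So the ratio \eqref{eq:ratio} is less than $1$, and $x>b_K(T)$ by (a). \qed

\subsection{Proof of Theorem~\ref{thm:bound}}

Shift the logits so that $z_2=0$, and write $\Delta=z_1>0$. For $t>0$, let $Z_M(t)=\sum_{j>M}e^{z_j/t}$. Differentiation gives
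\[
D(t):=\nabla_{z_1}\sum_{i\le M}\sigma_i(\z/t)
=\frac1t\cdot\frac{e^{\Delta/t}Z_M(t)}{\big(e^{\Delta/t}+Z_1(t)\big)^2}
=\frac1\Delta\cdot\frac{Z_M(t)}{Z_1(t)}\cdot\psi(t),
\]
where
\[
\psi(t)=\frac\Delta t\,\rho'\Big(\frac\Delta t-\ln Z_1(t)\Big).
\]
Let $t_-=\min\{1,T\}$ and $t_+=\max\{1,T\}$. Since $\nabla_{z_1}g=D(1)-D(T)$, the conclusion of the theorem is equivalent to $D(t_-)<D(t_+)$. We compare the last two factors of $D$ separately.

For $2\le i\le M<j$, we have $z_i\ge z_j$, so $e^{z_i/t_-}e^{z_j/t_+}\ge e^{z_i/t_+}e^{z_j/t_-}$. We sum over these pairs, as in Theorem 4.1 of \citet{dabah}, and add $Z_M(t_-)Z_M(t_+)$ to both sides. This gives
\[
0<\frac{Z_M(t_-)}{Z_1(t_-)}\le\frac{Z_M(t_+)}{Z_1(t_+)} .
\]

Next, let $K=K(\z,T)=Z_1(t_+)$. Since $z_j\le0$ for $j\ge2$, we have $Z_1(t_-)\le K$. The hypothesis and Proposition~\ref{prop:b}(b) give
\[
\Delta/t_->b_K(T)/t_-=b_K(t_+/t_-)>x_K>\ln K .
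\]
The function $\rho'$ decreases on $[0,\infty)$, and $x\rho'(x-\ln K)=Kh_K(x)$. Therefore
\[
\psi(t_-)\le Kh_K(\Delta/t_-)<Kh_K(\Delta/t_+)=\psi(t_+),
\]
where the strict inequality is Proposition~\ref{prop:b}(a) at temperature $t_+/t_-$. Hence $D(t_-)<D(t_+)$. The statement for $b_{C-1}$ follows from $K\le C-1$ and Proposition~\ref{prop:b}(c).

For the converse, a flat tail gives $D(t)=(C-M)\,h_{C-1}(\Delta/t)/\Delta$. By Proposition~\ref{prop:b}(a), $(T-1)\nabla_{z_1}g$ then has the sign of $b_{C-1}(T)-\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:peak}}

Condition \eqref{eq:blc} makes $F$ continuous. It also makes $F$ strictly increasing on $(0,\infty)$. Indeed, a nondecreasing concave function that is constant on an interval stays constant to the right of it, whereas $F<1$ and $F(t)\to1$.

Put $\ell=\ln(C-1)$, so that the top probability is $\pi=\rho(\Delta/T-\ell)$. Given $\Delta$, the score of the top label is uniform on $[0,\pi]$. The score of a uniformly chosen other label is uniform on $[\pi,1]$. At a threshold $q\in[0,1]$, the top label is therefore dropped with probability $u$, and the other label is included with probability $v$, where
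\[
u(q,T)=\E\Big(1-\frac q\pi\Big)_+,\qquad v(q,T)=\E\Big(1-\frac{1-q}{1-\pi}\Big)_+ .
\]
Both functions are continuous. In $q$, the function $v$ is nondecreasing, and $u$ is strictly decreasing because $\Delta$ is unbounded.

The mean set size at threshold $q$ is $1-u+(C-1)v$. Since ties are broken at random, the miscoverage is
\[
m(q,T)=(1-\varepsilon)u+\varepsilon(1-v).
\]
It decreases strictly from $1$ to $0$ as $q$ goes from $0$ to $1$. Thus $m(q,T)=\alpha$ has a unique root $q_T\in(0,1)$, which is continuous in $T$. By the law of large numbers, $\hat q_T\to q_T$ in probability.

Write $u_T=u(q_T,T)$ and $v_T=v(q_T,T)$. The equation $m=\alpha$ becomes
\[
u_T=\varphi(v_T),\qquad\text{where}\quad\varphi(c)=\frac{\alpha-\varepsilon+\varepsilon c}{1-\varepsilon}
\]
is nondecreasing. Hence $\Avg(T)$ converges in probability to
\begin{equation}\label{eq:S}
S(T)=\frac{1-\alpha}{1-\varepsilon}+\Big(C-1-\frac{\varepsilon}{1-\varepsilon}\Big)v_T .
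\end{equation}
The coefficient of $v_T$ is positive, so it suffices to study $v_T$. Let $v_0=0$ if $\varepsilon\le\alpha$, and $v_0=1-\alpha/\varepsilon$ otherwise. Substituting $v_0$ for $v_T$ in \eqref{eq:S} gives $S_0$. Since $u_T,v_T\ge0$, we have $v_T\ge v_0$. Also, a number $c$ exceeds $v_0$ if and only if both $c$ and $\varphi(c)$ are positive.

We need three auxiliary lemmas.

\begin{lemma}\label{lem:compare}
If $u(q,T)>\varphi(c)$ and $v(q,T)>c$ for some $q$, then $v_T>c$.
\end{lemma}

\begin{proof}
If $q_T\ge q$, then $v_T\ge v(q,T)>c$. Otherwise, $\varphi(v_T)=u_T\ge u(q,T)>\varphi(c)$, and $\varphi$ is nondecreasing.
\end{proof}

\begin{lemma}\label{lem:concave}
Write $q=\rho(x-\ell)$ with $x\in\mathbb R$, and let $\xi$ be a standard exponential variable independent of $\Delta$. Then $v=0$ if $x\le0$. If $x>0$, then with $s=\ln(Tx)$,
\begin{equation}\label{eq:rep}
u=(1-q)\,\Prob\big(\Delta>e^s(1+\xi/x)\big),\qquad v=q\,\Prob\big(\Delta<e^s(1-\xi/x)\big).
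\end{equation}
As functions of $(x,s)\in(0,\infty)\times\mathbb R$, both $\ln u$ and $\ln v$ are finite and concave. They are strictly concave along every segment on which $x$ is not constant.
\end{lemma}

\begin{proof}
Let $y=\Delta/T$. From $q/(1-q)=e^{x-\ell}$ and $\pi/(1-\pi)=e^{y-\ell}$ we get
\[
1-\frac q\pi=(1-q)(1-e^{x-y}),\qquad 1-\frac{1-q}{1-\pi}=q\,(1-e^{y-x}).
\]
Since $(1-e^{-a})_+=\Prob(\xi<a)$ for every real $a$, it follows that
\[
u=(1-q)\Prob(y>x+\xi),\qquad v=q\,\Prob(y<x-\xi).
\]
This proves \eqref{eq:rep}, and shows that $v=0$ for $x\le0$.

Let $\eta=\ln x$. The variable $\ln(\xi/x)$ has density $\kappa(\eta,w)=\exp(\eta+w-e^{\eta+w})$ at $w$, which is log-concave in $(\eta,w)$. The two probabilities in \eqref{eq:rep} are
\begin{align*}
P_1(\eta,s)&=\int_{-\infty}^{\infty}\Big[1-F\big(e^{\,s+\ln(1+e^w)}\big)\Big]\kappa(\eta,w)\,dw,\\
P_2(\eta,s)&=\int_{-\infty}^{0}F\big(e^{\,s+\ln(1-e^w)}\big)\,\kappa(\eta,w)\,dw .
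\end{align*}
Both are positive. The map $(s,w)\mapsto s+\ln(1+e^w)$ is convex, and $\ln(1-F(e^{\cdot}))$ is concave and nonincreasing. The map $(s,w)\mapsto s+\ln(1-e^w)$ is concave on $\{w<0\}$, and $\ln F(e^{\cdot})$ is concave and nondecreasing. So both integrands are log-concave in $(\eta,s,w)$, where the second is extended by zero to $w\ge0$.

By the theorem of \citet{prekopa}, integrating a log-concave function on $\mathbb R^3$ over one variable gives a log-concave function of the other two. Thus $\ln P_1$ and $\ln P_2$ are concave in $(\eta,s)$.

By \eqref{eq:rep}, both $P_1$ and $P_2$ are nondecreasing in $\eta$ for fixed $s$. Since $\eta=\ln x$ is concave in $x$, the functions $\ln P_i(\ln x,s)$ are concave in $(x,s)$. Finally, $\ln q=\ln\rho(x-\ell)$ and $\ln(1-q)=\ln\rho(\ell-x)$ are strictly concave in $x$.
\end{proof}

\begin{lemma}\label{lem:three}
If $T_1<T_2<T_3$ and $c=\min\{v_{T_1},v_{T_3}\}>v_0$, then $v_{T_2}>c$.
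\end{lemma}

\begin{proof}
For $i=1,3$, write $q_{T_i}=\rho(x_i-\ell)$. Then $x_i>0$, because $v_{T_i}>0$. For fixed $x>0$, \eqref{eq:rep} shows that $u$ is strictly decreasing in $T$ and $v$ is nondecreasing in $T$. So $m$ is strictly decreasing in $T$, which forces $x_1\ne x_3$.

Consider the segment between the points $(x_i,\ln(T_ix_i))$, $i=1,3$, in the $(x,s)$ plane. The temperature $e^s/x$ varies continuously along it from $T_1$ to $T_3$, so it equals $T_2$ at some interior point. Let $q$ be the threshold at this point. By Lemma~\ref{lem:concave},
\[
u(q,T_2)>\min\{u_{T_1},u_{T_3}\}=\varphi(c),\qquad v(q,T_2)>c .
\]
Lemma~\ref{lem:compare} completes the proof.
\end{proof}

We return to the theorem. For $x>0$, \eqref{eq:rep} implies
\begin{equation}\label{eq:upper}
u\le(1-q)\big(1-F(Tx)\big),\qquad v\le q\,F(Tx),\qquad v\le\Prob(\xi<x)\le x .
\end{equation}

\textbf{Part (a).} Write $q_T=\rho(x-\ell)$. If $x\le0$, then $v_T=0$. If $0<x<T^{-1/2}$, then $v_T\le\min\{F(\sqrt T),\,T^{-1/2}\}$. If $x\ge T^{-1/2}$, then $u_T\le\min\{\rho(\ell-T^{-1/2}),\,1-F(\sqrt T)\}$. Hence $\min\{v_T,\varphi(v_T)\}\to0$ as $T\to0$ and as $T\to\infty$. The function $c\mapsto\min\{c,\varphi(c)\}$ is nondecreasing, and it is positive for $c>v_0$. Therefore $v_T\to v_0$.

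\textbf{Part (b).} As $T\to0$, we have $\pi\to1$, so $m(1/2,T)\to(1+\varepsilon)/2>\alpha$. For all small $T$, this gives $q_T>1/2\ge1/C$, and hence $x>0$. Then $u_T$ and $v_T$ are both positive, so $v_T>v_0$.

By continuity and part (a), $v_T$ attains its maximum at some $T_c$. This point is unique by Lemma~\ref{lem:three}. Applying the lemma with a small $T_1$ and with $T_3=T_c$ shows that $v_T>v_0$ on all of $(0,T_c]$.

For $T<T'<T_c$, the lemma now gives $v_{T'}>\min\{v_T,v_{T_c}\}=v_T$. For $T_c<T<T'$, it gives $v_T>v_{T'}$ if $v_{T'}>v_0$. If instead $v_{T'}=v_0$, then $v_T\ge v_{T'}$ holds trivially.

\textbf{Part (c).} Equation \eqref{eq:r} says that $\varphi(r^2)=(1-r)^2$. Suppose that $v_T>r^2$. Then $x>0$ and $u_T\ge(1-r)^2$, so $\sqrt{u_T}+\sqrt{v_T}>1$. However, \eqref{eq:upper} and the Cauchy--Schwarz inequality give $\sqrt{u_T}+\sqrt{v_T}\le1$. Thus $v_T\le r^2$, and (c) follows from \eqref{eq:S}.

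\textbf{Part (d).} Fix $q\in(0,r)$ and $c\in(0,qr)$. Let $x=\ell+\ln\frac q{1-q}$, which tends to infinity with $C$, and let $T=F^{-1}(r)/x$. By \eqref{eq:rep},
\[
u(q,T)\to(1-q)(1-r)>\varphi(r^2)\ge\varphi(c),\qquad v(q,T)\to qr>c .
\]
By Lemma~\ref{lem:compare}, $v_{T_c}\ge v_T>c$ for large $C$. Since $c$ can be arbitrarily close to $r^2$, and $v_{T_c}\le r^2$, we obtain $v_{T_c}\to r^2$. Consequently $u_{T_c}\to(1-r)^2$ and $S(T_c)/C\to r^2$.

Write $q_{T_c}=\rho(x_c-\ell)$, where $x_c>0$, and let $(a,a')$ be any limit point of $(q_{T_c},F(T_cx_c))$. By \eqref{eq:upper}, $aa'\ge r^2$ and $(1-a)(1-a')\ge(1-r)^2$. Since $\sqrt{aa'}+\sqrt{(1-a)(1-a')}\le1$, both are equalities. Then $aa'=r^2$ and $a+a'=2r$, so $a=a'=r$.

Thus $q_{T_c}\to r$, which gives $x_c=\ln C+O(1)$. Also $F(T_cx_c)\to r$, which gives $T_cx_c\to F^{-1}(r)$. Together these give $T_c\ln C\to F^{-1}(r)$. \qed

\subsection{On the need for a shape condition}
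\label{app:shape}

Let $\varepsilon=0$ and $\alpha=0.1$, and let $\Delta$ be uniform on $\{1,B,B^2\}$ with $B\to\infty$. We use the notation of the preceding proof, and put $\gamma(q)=(Cq-1)/(C-1)$. Solving $u=\alpha$ at three increasing temperatures gives the following limits.
\begin{center}
\begin{tabular}{lccc}
\toprule
$T$ & values of $\pi$ & $q_T$ & $v_T$\\
\midrule
$B^{1/2}$ & $1/C,\ 1,\ 1$ & $0.85$ & $\gamma(0.85)/3$\\
$B/(\ell+\ln\frac73)$ & $1/C,\ 0.7,\ 1$ & $0.7$ & $\gamma(0.7)/3$\\
$B^{3/2}$ & $1/C,\ 1/C,\ 1$ & $0.7$ & $2\gamma(0.7)/3$\\
\bottomrule
\end{tabular}
\end{center}
The middle value of $v_T$ is strictly the smallest. So $S$ is not unimodal when $B$ is large.

\subsection{Proof of Theorem~\ref{thm:limit}}

Fix $T$. For a sample, let $H=\sum_{j\le k}\pi_{T,j}$ and $I=\ind\{z_1>T\ln C\}$. The sum $\sum_{j\le k}e^{(z_j-z_1)/T}$ lies in $[1,k]$, so (A2) with $f=1$ gives
\[
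\ln\frac H{1-H}=\Big(\frac{z_1}{T\ln C}-1\Big)\ln C+O_P(1).
\]
Since $\Prob(A=T)=0$, (A1) implies that $H-I\to0$ in probability and that $\Prob(I=0)\to p(T)$.

\textbf{The threshold.} The event $\{R\le k\}$ has probability tending to one. On it, the APS and RAPS scores of the true label coincide, and they equal $H$ times its APS score among the $k$ leading labels. By (A1) and the continuous mapping theorem, this score converges in distribution to $\ind\{A>T\}\Sigma_T$. On $[0,1]$, the limit has distribution function
\[
J(q)=1-\Prob(A>T,\ \Sigma_T>q).
\]
By the last condition in (A1), the conditional law of $\Sigma_T$ given $(A,V)$ has a density that is positive almost everywhere on $(0,1)$. So $J$ is continuous on $[0,1]$, with $J(0)=p(T)$ and $J(1)=1$, and it is strictly increasing unless $p(T)=1$.

It follows that $\bar q_T$ is well defined and less than $1$. Moreover, $J<1-\alpha$ on $(0,\bar q_T)$ and $J>1-\alpha$ on $(\bar q_T,1)$. At a fixed $q\in(0,1)$, the empirical distribution function of the CP scores has mean tending to $J(q)$ and variance at most $1/(4n)$. The scores are nonnegative and $\lceil(n+1)(1-\alpha)\rceil/n\to1-\alpha$. Hence $\hat q_T\to\bar q_T$ in probability, for both methods.

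\textbf{APS.} For the test sample and a fixed $f\in(0,1]$, let $\Gamma(f)=\sum_{j\le fC}\pi_{T,j}$. By (A2),
\[
\Gamma(f)=I+(1-I)\frac{W_T(f)}{W_T(1)}+o_P(1).
\]
If $\Gamma(f)\le\hat q_T$, then $|\mathcal C_T|\ge\lfloor fC\rfloor$. If $\Gamma(f)>\hat q_T$, then $|\mathcal C_T|\le\lfloor fC\rfloor$. On $\{I=1\}$, we apply this with arbitrarily small $f$ and use $\bar q_T<1$. On $\{I=0\}$, we apply it with $f$ slightly above $\Lambda_T(\bar q_T)$ and, if that number is positive, slightly below it. This yields
\[
|\mathcal C_T|/C-(1-I)\Lambda_T(\bar q_T)\to0\quad\text{in probability.}
\]
The difference is bounded, so it also tends to zero in $L^1$. The variable $I$ of the test sample is independent of the CP set. Taking the conditional expectation given the CP set proves the claim for APS.

\textbf{RAPS.} The penalty alone ensures that $|\mathcal C_T|\le\kreg+\hat q_T/\lambda$. In the next two statements, we disregard events of vanishing probability.

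On $\{I=1\}$, every label of rank greater than $k$ has score at least $H>\hat q_T$. So $|\mathcal C_T|\le k\le\kreg$.

On $\{I=0\}$, the label of a fixed rank $j$ has score at most $jH+\lambda(j-\kreg)_+$, and $H\to0$. If $\bar q_T>0$, all ranks $j<\kreg+\bar q_T/\lambda$ are therefore included, and there are at least $\bar q_T/\lambda$ of them.

Consequently, whether or not $\bar q_T$ is positive,
\[
(1-I)\frac{\bar q_T}\lambda-o_P(1)\le|\mathcal C_T|\le(1-I)\frac{\bar q_T}\lambda+\kreg+o_P(1).
\]
The event $\{\hat q_T\le1\}$ depends only on the CP set and has probability tending to one. On it, $|\mathcal C_T|\le\kreg+1/\lambda$. We may therefore take conditional expectations as before, which proves the claim for RAPS. \qed

\end{document}
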